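# Exact Regret Classification via Observability Order in Partial Monitoring with Switching Costs

Claude

*Autonomous unpublished manuscript*

## Abstract

Charging a learner for changing its action leaves the regret of some online problems unchanged and raises that of others polynomially. In this paper, we determine this effect for every finite *partial monitoring* game with an oblivious adversary. We introduce the *observability order*, which counts the locally optimal actions whose signals must be combined to compare two neighboring actions. We then show that the minimax regret with switching costs is, up to game-dependent constants, one of six functions of the horizon $T$:

$$0,\qquad \sqrt T,\qquad \frac{T^{2/3}}{\log^{2/3}T},\qquad \frac{T^{2/3}}{\log^{1/3}T},\qquad T^{2/3},\qquad T.$$

All six occur. Locally observable games, which share the rate $\sqrt T$ when switching is free, split into three classes according to whether their order is one, two, or at least three. A single algorithmic scheme attains the four intermediate rates. The new lower bounds come from a multiscale random walk on a sphere.

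## 1 Introduction

Partial monitoring (Rustichini, 1999; Piccolboni & Schindelhauer, 2001) is a model of online learning in which losses and feedback are specified separately. It includes prediction with expert advice, bandits, apple tasting and label-efficient prediction. Its central result is a classification: every finite game has minimax regret of order $0$, $\sqrt T$, $T^{2/3}$ or $T$ (Bartók et al., 2014; Lattimore & Szepesvári, 2019; 2020). This result assumes that the learner can change its action for free.

When switches are costly, the learner faces a trade-off. Holding an action saves switches, but it also restricts the learner to that action's signals. Comparing signals collected at different times is unreliable, because the environment may have changed in between.

The outcome of this trade-off is known for particular kinds of feedback. Under full information, the rate remains $\sqrt T$ (Kalai & Vempala, 2005). Under bandit feedback, the exponent becomes $2/3$ (Dekel et al., 2014), and the exact rate is $(T/\log T)^{2/3}$ (Gan, 2026). Feedback graphs have recently been characterized up to logarithmic factors (Cesa-Bianchi et al., 2026). For general games we know of no classification, even up to logarithms. This leaves the question: *"which regret rates are possible under switching costs, and which property of the feedback selects among them?"*

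In this paper, we answer this question for all finite games, including those with duplicate or degenerate actions. The classical theory asks *whether* two neighboring actions can be compared using locally optimal actions. With switching costs, it also matters *how many* such actions the comparison needs.

We first define this number and state the classification (Section 3). Next, we construct *probes*, short strategies that compare two neighbors with a bounded number of switches (Section 4). We combine them in an algorithm, *Windowed Neighborhood Watch*, which gives the upper bounds (Section 5), and we prove matching lower bounds (Section 6). After discussing the literature (Section 7), we give examples (Section 8) and list some remaining questions (Section 9). All proofs are in Appendix A.

## 2 Preliminaries

This section fixes the notation and recalls the classification without switching costs.

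**Mathematical Background**  We write $[d]=\{1,\dots,d\}$ and identify functions on $[d]$ with vectors in $\mathbb R^d$. The Euclidean norm is $|\cdot|$, the point mass at $a$ is $\delta_a$, and TV and KL denote total variation distance and relative entropy. The constants $C$, which may change from line to line, and those hidden in $O,\Omega,\Theta$ depend only on the game.

**Partial Monitoring**  A game has a finite action set $\mathcal A$ and outcome set $[d]$. Each action $a$ has a known loss vector $\ell_a\in[0,1]^d$ and a known signal map $\Phi_a:[d]\to\Sigma$. The adversary fixes outcomes $x_1,\dots,x_T$ in advance. In round $t$, the learner chooses $A_t$, possibly at random, and observes only $\Phi_{A_t}(x_t)$. Its *regret with switching costs* is

$$R_T=\mathbb E\Big[\sum_{t=1}^T\ell_{A_t}(x_t)+\sum_{t=2}^T\mathbb 1\{A_t\ne A_{t-1}\}\Big]-\min_{a\in\mathcal A}\sum_{t=1}^T\ell_a(x_t).$$

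The minimax regret $R_T^*$ is the infimum over learners of the maximum over outcome sequences.

**Cells and Neighbors**  The *cell* of $a$ is the cone on which $a$ is optimal:

$$\mathcal C_a=\{q\in\mathbb R^d_{\ge0}:\langle\ell_a-\ell_c,q\rangle\le0\ \text{ for all }c\in\mathcal A\}.$$

An action is *Pareto* if its cell has dimension $d$. Two Pareto actions $a,b$ are *neighbors* if $\mathcal C_a\cap\mathcal C_b$ has dimension $d-1$. We denote by $\mathcal E$ the set of ordered pairs of neighbors. The *neighborhood* of $(a,b)\in\mathcal E$ is $\mathcal N_{ab}=\{c:\mathcal C_a\cap\mathcal C_b\subseteq\mathcal C_c\}$.

**Observability**  Let $\mathcal U_c=\{h\circ\Phi_c:\ h:\Sigma\to\mathbb R\}$, a subspace of $\mathbb R^d$ containing the constants. A learner who plays $c$ in round $t$ knows $y(x_t)$ for every $y\in\mathcal U_c$. We call $W\subseteq\mathcal A$ a *witness set* for $(a,b)$ if

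$$\ell_a-\ell_b\in\sum_{c\in W}\mathcal U_c.$$

The game is *globally observable* if every $(a,b)\in\mathcal E$ has a witness set. It is *locally observable* if every such pair has one inside $\mathcal N_{ab}$.

**Theorem 2.1** (Lattimore & Szepesvári, 2020, Chapter 37). *Suppose $\mathcal E\ne\emptyset$. Without switching costs, the minimax regret is $\Theta(\sqrt T)$ if the game is locally observable, $\Theta(T^{2/3})$ if it is globally but not locally observable, and $\Theta(T)$ otherwise.*

We use only the lower bounds in this theorem.

## 3 Counting Witnesses in Partial Monitoring

Theorem 2.1 does not depend on the size of the witness sets, since a learner that switches freely can draw a fresh witness in every round. A learner that switches rarely must use different witnesses on different stretches of time.

### 3.1 The Observability Order

**Definition 3.1** (Observability order). *For $(a,b)\in\mathcal E$, let $\kappa_{ab}$ be the smallest size of a witness set contained in $\mathcal N_{ab}$, with $\kappa_{ab}=\infty$ if there is none. The observability order of a game with $\mathcal E\neq\emptyset$ is $\kappa=\max_{(a,b)\in\mathcal E}\kappa_{ab}$.*

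Thus, local observability means $\kappa<\infty$. The following standard facts explain why neighbors are the right objects to compare.

**Lemma 3.1.** *(i) Let $(a,b)\in\mathcal E$. Every $c\in\mathcal N_{ab}$ satisfies $\ell_c=\alpha_c\ell_a+(1-\alpha_c)\ell_b$ for some $\alpha_c\in[0,1]$. There is a probability vector $q_0$ with positive entries such that $\langle\ell_a-\ell_b,q_0\rangle=0$ and $\langle\ell_c-\ell_a,q_0\rangle>0$ for all $c\notin\mathcal N_{ab}$.*

*(ii) There is $H\ge1$ with the following property. For every action $a^*$, there are weights $\beta_{ab}\ge0$ on $\mathcal E$, of total mass at most $H$, such that every Pareto action $a$ satisfies, entrywise,*

$$\ell_a-\ell_{a^*}\le\sum_{b:(a,b)\in\mathcal E}\beta_{ab}(\ell_a-\ell_b).$$

### 3.2 The Classification

**Theorem 3.1** (Classification). *If $\mathcal E=\emptyset$, then $R^*_T=0$. Otherwise, as $T\to\infty$,*

$$R_T^*=\begin{cases}
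\Theta(\sqrt T)&\text{if }\kappa=1,\\
\Theta\big(T^{2/3}/\log^{2/3}T\big)&\text{if }\kappa=2,\\
\Theta\big(T^{2/3}/\log^{1/3}T\big)&\text{if }3\le\kappa<\infty,\\
\Theta(T^{2/3})&\text{if }\kappa=\infty\text{ and the game is globally observable},\\
\Theta(T)&\text{if the game is not globally observable}.
\end{cases}$$

Switching costs therefore change the rate exactly when $2\le\kappa<\infty$. To keep the rate $\sqrt T$, it is enough that *one* action in each neighborhood observes the loss difference. The other actions in it may observe nothing about that difference.

## 4 Comparing Neighbors with Few Switches

A learner pays for the second moment of its estimates. With few switches, this moment can be large when the loss difference keeps the same sign over long stretches. Such a difference is also predictable, so the learner can profit from it. The next definition puts the cost and the profit in one inequality.

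**Definition 4.1** (Probe). *Let $(a,b)\in\mathcal E$ and $g=\ell_a-\ell_b$. A $(C_0,\nu)$-probe of length $w$ consists of a number $\alpha\in[0,1]$ and a randomized strategy for $w$ rounds that outputs a number $D$. For every outcome sequence, it must make at most $C_0$ switches and satisfy $|D|\le C_0$, as well as*

$$\mathbb E[D]=\frac1w\sum_{t=1}^wg(x_t),\tag{1}$$

$$\mathbb E\Big[\sum_{t=1}^w\ell_{A_t}(x_t)\Big]+\nu\,\mathbb E[D^2]\le\sum_{t=1}^w\big(\alpha\ell_a+(1-\alpha)\ell_b\big)(x_t)+C_0.\tag{2}$$

We call $\nu$ the *precision* of the probe. The precision we attain is described by

$$\psi_\kappa(w)=\begin{cases}w&\text{if }\kappa=1,\\(1+\log_2w)^2&\text{if }\kappa=2,\\1+\log_2w&\text{if }3\le\kappa<\infty,\\1&\text{if }\kappa=\infty.\end{cases}$$

**Theorem 4.1.** *In a globally observable game with $\mathcal E\neq\emptyset$, there is $C_0\ge1$ such that every $(a,b)\in\mathcal E$ has a $(C_0,\psi_\kappa(w)/C_0)$-probe of length $w$, for every power of two $w$.*

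Each finite-order construction randomizes between measuring $g$ and betting on it.

- **One witness.** The average $\bar g$ can be measured exactly. Two stopping rules together save an amount of order $w\bar g^2$, which pays for the second moment.
- **Two witnesses.** The probe switches between them at a random time and weights observations by the inverse of their distance from that time. This weighting, and the cancellation of the remaining variance by a bet, are due to Gan (2026) for bandits.
- **Three or more witnesses.** A switch has only two sides, so this weighting no longer applies. The probe instead plays the witnesses on adjacent intervals of a random scale.

## 5 Windowed Neighborhood Watch

We now turn probes into a learner. Following Foster & Rakhlin (2012), we control the regret of each action against its neighbors and play a stationary distribution. The new element is that the stationary flow between two neighbors determines the *length of a contiguous window* in which they are compared.

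---

**Algorithm 1** Windowed Neighborhood Watch (WNW).

**Input:** a power of two $B\in[2,T]$, a rate $\eta>0$, the probes of Theorem 4.1.

Let $\lambda_1$ be uniform on $\mathcal E$. For each block $n=1,\dots,\lfloor T/B\rfloor$ of $B$ rounds:

**Phase 1 (balance).** Consider the Markov chain on Pareto actions that moves from $a$ to a neighbor $b$ with probability $\lambda_n(a,b)$ and otherwise stays put. Compute a stationary distribution $p_n$ and set $f_n(a,b)=p_n(a)\lambda_n(a,b)$.

**Phase 2 (play).** Draw $e_n=(a,b)$ uniformly from $\mathcal E$. Let $w_n$ be the largest power of two not exceeding $\max\{1,Bf_n(a,b)\}$. Split the block into windows of length $w_n$ and choose one uniformly. In that window, run the probe for $(a,b)$, with parameter $\alpha$ and output $D_n$. In the rest of the block, play a single action drawn independently from

$$p_n'=\frac{Bp_n-w_n(\alpha\delta_a+(1-\alpha)\delta_b)}{B-w_n}\quad\text{if }Bf_n(a,b)\ge1,\qquad p'_n=p_n\quad\text{otherwise}.$$

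**Phase 3 (update).** Set $\hat r_n(e)=|\mathcal E|\,p_n(a)D_n\mathbb 1\{e=e_n\}$ and $\lambda_{n+1}(e)\propto\lambda_n(e)\exp(\eta\hat r_n(e))$.

Repeat the last action in any remaining rounds.

---

Stationarity gives $f_n(a,b)\le\min\{p_n(a),p_n(b)\}\le1/2$. Hence $p_n'$ is a probability distribution.

### 5.1 Theoretical Analysis

**Computational Complexity**  The neighbors and witness decompositions are computed once for the game. Each block then requires one stationary distribution on at most $|\mathcal A|$ states and $O(B)$ further arithmetic operations.

**Regret**  The precision of the probes determines how large a learning rate can be used.

**Theorem 5.1** (Regret of WNW). *In a globally observable game with $\mathcal E\ne\emptyset$, set $\eta=\psi_\kappa(B)/(6C_0H|\mathcal E|^2B)$. On every outcome sequence, WNW makes at most $(C_0+3)T/B$ switches and*

$$R_T\le C\Big(\frac{B^2}{\psi_\kappa(B)}+\frac TB\Big).$$

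The first term is the price of updating only once per block. The second collects a constant cost per block. For the four cases of $\psi_\kappa$, we take $B$ within a factor of two of $\sqrt T$, $(T\log^2T)^{1/3}$, $(T\log T)^{1/3}$ and $T^{1/3}$, respectively. This gives the first four upper bounds displayed in Theorem 3.1.

## 6 Bounding the Regret from Below

Two of the lower bounds do not follow from Theorem 2.1.

**Theorem 6.1.** *If $\kappa\ge2$, then $R_T^*=\Omega(T^{2/3}/\log^{2/3}T)$. If $\kappa\ge3$, then $R_T^*=\Omega(T^{2/3}/\log^{1/3}T)$.*

As in Dekel et al. (2014), we hide a small advantage behind noise that varies at every time scale. Two obstacles arise in a general game.

First, the noisy outcome distribution must remain a probability vector. Bandit losses can be clipped one arm at a time, but clipping need not commute with general signal maps and can reveal the advantage. We instead run the noise on a sphere. To first order, each action in the neighborhood sees the advantage only as a rotation, and rotations preserve the transition kernel of the noise.

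Second, for $\kappa\ge3$ we must show that a switch is informative at only a constant number of scales, on average. Any two actions in the neighborhood then share a direction that neither can see. Which direction is appropriate depends on the learner's *future* actions, so the usual chain rule for KL does not apply. We use a Cauchy–Schwarz inequality for each complete transcript instead.

## 7 Related Works

We discuss the two lines of work that our result connects, and then the origins of the techniques.

**Partial Monitoring**  The $T^{2/3}$ rate for general learnable games is due to Cesa-Bianchi et al. (2006). The classification was developed by Antos et al. (2013), Foster & Rakhlin (2012) and Bartók et al. (2014), and completed for degenerate games by Lattimore & Szepesvári (2019). We use their geometric notions, and Lemma 3.1 restates facts from this literature. These works do not charge for switches.

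**Switching Costs**  Lazy full-information algorithms were given by Kalai & Vempala (2005) and Geulen et al. (2010). For bandits, Arora et al. (2012) obtained $O(T^{2/3})$ by holding actions over blocks. Cesa-Bianchi et al. (2013) proved a lower bound for drifting losses, and Dekel et al. (2014) proved $\Omega(T^{2/3}/\log T)$ for bounded ones. Altschuler & Talwar (2018) studied switching budgets.

The closest results are those of Gan (2026), who determined the exact bandit rate, and Cesa-Bianchi et al. (2026), who characterized feedback graphs up to logarithms after work by Rangi & Franceschetti (2019) and Arora et al. (2019). Both track the dependence on the number of actions or on the graph, which we do not. Theorem 3.1 covers arbitrary finite losses and signals and has no logarithmic gap.

**Techniques**  Exponential weights over pairs of actions, combined with a fixed point, appear in Stoltz & Lugosi (2005). Lemmas A.2 and A.3 adapt the two ideas of Gan (2026) mentioned in Section 4. Choosing a random scale to gain a factor $1/\log w$, as in Lemma A.4, comes from selective prediction (Drucker, 2013; Qiao & Valiant, 2019). The running-maximum identity in Lemma A.1 is of the kind used in pathwise proofs of Doob's inequality (Acciaio et al., 2013), and its counting step is a ballot-type argument.

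## 8 Examples

We now check that the five nonzero rates all occur.

**Listening to One of $k$ Annotators**  An outcome is a vector $x\in\{0,1\}^k$ of labels. An action $(y,i)$ predicts $y\in\{0,1\}$, observes only $x_i$, and incurs loss $\frac1k\sum_j|y-x_j|$. Actions with different predictions are neighbors, and their neighborhood contains every action. Their loss difference is $\pm(1-\frac2k\sum_jx_j)$, which is additive and depends on every coordinate. Hence $\kappa=k$.

| Annotators | Free switches | Costly switches |
|---|---|---|
| $k=1$ | $\sqrt T$ | $\sqrt T$ |
| $k=2$ | $\sqrt T$ | $T^{2/3}/\log^{2/3}T$ |
| $k\ge3$ | $\sqrt T$ | $T^{2/3}/\log^{1/3}T$ |

**Apple Tasting and Paid Labels**  Consider predicting a bit under the zero-one loss. In apple tasting (Helmbold et al., 2000), exactly one of the two predictions reveals the bit. Then $\kappa=1$ and the rate is $\sqrt T$. If neither prediction reveals it, but a third action with constant loss one does, the rate is $T^{2/3}$. Without that third action, the rate is $T$.

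**Feedback Graphs**  Consider binary losses and a directed feedback graph with all self-loops and at least two vertices. All pairs are neighbors, and $\mathcal N_{ab}=\{a,b\}$. We have $\kappa_{ab}=1$ if an arc joins $a$ and $b$ in either direction, and $\kappa_{ab}=2$ otherwise. The rate is therefore exactly $\sqrt T$ if every pair is joined, and $(T/\log T)^{2/3}$ otherwise.

## 9 Open Questions

**Dependence on the Game**  Our constants depend on $H$ and on the witness decompositions, and we have not optimized them. Matching bounds that are uniform over growing families of games would need a quantitative version of $\kappa$.

**Some Switches Are Free**  In the annotator game, changing the annotator might be free while changing the prediction is costly, or the reverse. A classification for cost matrices with zero entries would have to account for which witnesses can be exchanged freely.

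**Infinite Games**  Finiteness gives a positive margin for actions outside a neighborhood. With infinitely many actions this margin can vanish, and we do not know which further rates appear.

## 10 Discussion and Conclusions

We determined the order in $T$ of the minimax expected regret of every finite partial monitoring game with switching costs and an oblivious adversary. The four classical classes become six, and one integer accounts for the new distinctions. A single witness preserves the square-root rate. Needing a second witness raises the exponent to $2/3$, needing a third changes the logarithmic factor, and needing more affects only the constant.

## References

Acciaio, B., Beiglböck, M., Penkner, F., Schachermayer, W., and Temme, J. A trajectorial interpretation of Doob's martingale inequalities. *Annals of Applied Probability*, 2013.

Altschuler, J. and Talwar, K. Online learning over a finite action set with limited switching. *COLT*, 2018.

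Antos, A., Bartók, G., Pál, D., and Szepesvári, C. Toward a classification of finite partial-monitoring games. *Theoretical Computer Science*, 2013.

Arora, R., Dekel, O., and Tewari, A. Online bandit learning against an adaptive adversary: from regret to policy regret. *ICML*, 2012.

Arora, R., Marinov, T. V., and Mohri, M. Bandits with feedback graphs and switching costs. *NeurIPS*, 2019.

Bartók, G., Foster, D. P., Pál, D., Rakhlin, A., and Szepesvári, C. Partial monitoring: classification, regret bounds, and algorithms. *Mathematics of Operations Research*, 2014.

Cesa-Bianchi, N., Lugosi, G., and Stoltz, G. Regret minimization under partial monitoring. *Mathematics of Operations Research*, 2006.

Cesa-Bianchi, N., Dekel, O., and Shamir, O. Online learning with switching costs and other adaptive adversaries. *NeurIPS*, 2013.

Cesa-Bianchi, N., Cesari, T., Colomboni, R., Esposito, E., Fusco, F., and Koren, T. The price of partial information with switching costs: a complete characterization for feedback graphs. arXiv:2606.03851, 2026.

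Dekel, O., Ding, J., Koren, T., and Peres, Y. Bandits with switching costs: $T^{2/3}$ regret. *STOC*, 2014.

Drucker, A. High-confidence predictions under adversarial uncertainty. *ACM Transactions on Computation Theory*, 2013.

Foster, D. P. and Rakhlin, A. No internal regret via neighborhood watch. *AISTATS*, 2012.

Gan, C. Optimal bandits with switching costs: $(T/\log(T))^{2/3}$ regret. arXiv:2611.29438, 2026.

Geulen, S., Vöcking, B., and Winkler, M. Regret minimization for online buffering problems using the weighted majority algorithm. *COLT*, 2010.

Helmbold, D. P., Littlestone, N., and Long, P. M. Apple tasting. *Information and Computation*, 2000.

Kalai, A. and Vempala, S. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 2005.

Lattimore, T. and Szepesvári, C. Cleaning up the neighborhood: a full classification for adversarial partial monitoring. *ALT*, 2019.

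Lattimore, T. and Szepesvári, C. *Bandit Algorithms*. Cambridge University Press, 2020.

Piccolboni, A. and Schindelhauer, C. Discrete prediction games with arbitrary feedback and loss. *COLT*, 2001.

Qiao, M. and Valiant, G. A theory of selective prediction. *COLT*, 2019.

Rangi, A. and Franceschetti, M. Online learning with feedback graphs and switching costs. *AISTATS*, 2019.

Rustichini, A. Minimizing regret: the general case. *Games and Economic Behavior*, 1999.

Stoltz, G. and Lugosi, G. Internal regret in on-line portfolio selection. *Machine Learning*, 2005.

## Index of the Appendix

- Appendix A.1 proves the geometric facts and assembles the classification.
- Appendix A.2 constructs the probes.
- Appendix A.3 analyzes WNW.
- Appendix A.4 proves the lower bounds.

## A Proofs and Derivations

### A.1 Proofs of Section 3

**Proof of Lemma 3.1.** (i) Let $g=\ell_a-\ell_b$ and $F=\mathcal C_a\cap\mathcal C_b$. Since $F\neq\mathcal C_a$, we have $g\ne0$, and so $F$ spans $g^\perp$. The functional $\langle g,\cdot\rangle$ is negative on the interior of $\mathcal C_a$ and positive on the interior of $\mathcal C_b$. In particular, $g$ has entries of both signs.

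Let $q_0$ be a probability vector in the relative interior of $F$. A linear functional that is nonnegative on $F$ and zero at $q_0$ vanishes on $F$, and hence is a multiple of $g$. No coordinate functional is such a multiple, so $q_0$ has positive entries.

Now apply the same observation to $\ell_c-\ell_a$. If $c\notin\mathcal N_{ab}$, it does not vanish on $F$, so it is positive at $q_0$. If $c\in\mathcal N_{ab}$, then $\ell_c-\ell_a=-(1-\alpha_c)g$ for some real $\alpha_c$, and $\ell_c-\ell_b=\alpha_cg$. Evaluating on the interiors of $\mathcal C_a$ and $\mathcal C_b$ gives $\alpha_c\le1$ and $\alpha_c\ge0$.

(ii) The Pareto cells cover the orthant, because they are closed and the finitely many other cells are nowhere dense. Let $a$ be Pareto, and let $F$ be a facet of $\mathcal C_a$ contained in no coordinate hyperplane.

Each relative interior point of $F$ has positive entries and is a limit of points of the orthant outside $\mathcal C_a$. It therefore lies in a Pareto cell $\mathcal C_b$ with $\ell_b\ne\ell_a$. For some such $b$, the set $F\cap\mathcal C_b$ has dimension $d-1$. This $b$ is a neighbor of $a$, and the facet inequality is $\langle\ell_a-\ell_b,q\rangle\le0$.

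A full-dimensional polyhedral cone is defined by its facet inequalities, so

$$\mathcal C_a=\{q\ge0:\langle\ell_a-\ell_b,q\rangle\le0\text{ for all neighbors }b\text{ of }a\}.$$

The functional $\ell_a-\ell_{a^*}$ is nonpositive on this cone. By Farkas' lemma, it equals $\sum_b\beta_{ab}(\ell_a-\ell_b)-\xi$ with $\beta_{ab}\ge0$ and $\xi\ge0$. There are finitely many pairs $a,a^*$, so a finite $H$ exists. ∎

**Proof of Theorem 3.1.** If $\mathcal E=\emptyset$, Lemma 3.1(ii) shows that any Pareto action is optimal for every outcome, so $R_T^*=0$. Otherwise, the upper bounds follow from Theorem 5.1 with the block lengths listed after it, and from the bound $T$ for a constant action. The lower bounds follow from Theorem 6.1 and, since switching costs are nonnegative, from Theorem 2.1. ∎

### A.2 Proofs of Section 4

Fix $(a,b)\in\mathcal E$ and outcomes $x_1,\dots,x_w$. For a set $I$ of rounds and $y\in\mathbb R^d$, let $y[I]$ be the average of $y(x_t)$ over $t\in I$. Write $g=\ell_a-\ell_b$, and let $\bar g$ be its average over all $w$ rounds.

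Fix a witness set $W$, chosen inside $\mathcal N_{ab}$ and of size $\kappa_{ab}$ when this is finite. Write

$$g=\sum_{c\in W}y_c\quad\text{with }y_c\in\mathcal U_c,\qquad G=\max\big\{1,\,|W|\max_c\|y_c\|_\infty\big\}.$$

By Lemma 3.1(i), any fixed mixture of actions in $\mathcal N_{ab}$ is an admissible baseline on the right side of (2).

**Lemma A.1** (One witness). *If $\kappa_{ab}=1$, there is a $(3,w/72)$-probe of every length $w$.*

*Proof.* Let $W=\{c\}$. By Lemma 3.1(i), there is $c'\in\{a,b\}$ with $\ell_c-\ell_{c'}=\beta g$ and $1/2\le|\beta|\le1$. Put

$$S_t=\sum_{s\le t}\beta g(x_s),\qquad S_0=0,\qquad S^*=\max_{0\le t\le w}S_t\in[0,w].$$

The increments of $S$ lie in $[-1,1]$ and are observed whenever $c$ is played. The probe runs one of the following three routines, chosen uniformly. Each makes at most two switches.

*Measure.* Play $c$ throughout and output $D=3\bar g$.

*Leave.* Draw $h$ uniformly from $(0,w)$. Play $c$ up to and including the first round $\tau$ with $S_\tau\ge h$, and play $c'$ afterwards. Output $0$.

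The round $\tau$ exists exactly when $h\le S^*$, and then $S_\tau\le h+1$. Relative to always playing $c$, the saving is $S_w-S_\tau$ on this event and zero otherwise. Its expectation is at least

$$\frac1w\int_0^{S^*}(S_w-h-1)\,dh\ \ge\ \frac{2S^*S_w-(S^*)^2}{2w}-1.\tag{3}$$

*Visit.* Draw $s$ uniformly from $\{0,\dots,w-1\}$. Play $c$ from round $s+1$ up to and including the first round $\tau>s$ with $S_\tau>S_s$, or until the end if there is none. Play $c'$ in all other rounds. Output $0$.

Relative to always playing $c'$, the saving is $S_s-S_\tau\ge-1$ if $\tau$ exists, and $S_s-S_w\ge0$ otherwise. For each integer $0\le j<S^*-S_w$, let $s_j$ be the last time at which $S$ exceeds $S_w+j$. Then $s_j<w$ and $S_{s_j}\in(S_w+j,S_w+j+1]$, so these times are distinct. A visit with $s=s_j$ lasts until the end and saves more than $j$. Hence the expected saving is at least

$$\frac1w\sum_{0\le j<S^*-S_w}(j+1)-1\ \ge\ \frac{(S^*-S_w)^2}{2w}-1.\tag{4}$$

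The right sides of (3) and (4) add up to $S_w^2/(2w)-2\ge w\bar g^2/8-2$. Relative to the baseline $\frac23\ell_c+\frac13\ell_{c'}$, the probe therefore saves at least $w\bar g^2/24-2/3$ in expectation. Since $\mathbb E[D]=\bar g$ and $\mathbb E[D^2]=3\bar g^2$, conditions (1) and (2) hold with $\nu=w/72$. ∎

For the next three lemmas, let $w$ be a power of two exceeding a sufficiently large constant. Let $n$ be the largest power of two with $n^3\le w$, so that $n>w^{1/3}/2$. Split the window into $n$ equal *segments* $I_0,\dots,I_{n-1}$, and define

$$V=\frac1n\sum_{u=0}^{n-1}g[I_u]^2.$$

**Lemma A.2** (Betting). *There is a strategy with at most four switches whose expected loss is at most $\sum_t\frac12(\ell_a+\ell_b)(x_t)+2-nV/(2G)$.*

*Proof.* Choose a uniform segment $I_u$ and split it into $n$ slots $F_1,\dots,F_n$ of length $w/n^2$. Draw a uniform pair $i<j$, a uniform round $s\in F_i$ and a uniform $c\in W$. Independently, draw a default action uniformly from $\{a,b\}$.

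Play the default action except in round $s$ and slot $F_j$. In round $s$, play $c$ and compute $Y=|W|y_c(x_s)\in[-G,G]$. Throughout $F_j$, play a single action: $b$ with probability $\frac12+\frac{n^3Y}{2wG}$, and $a$ otherwise.

Relative to the baseline, round $s$ costs at most one. Given $u,i,j,s,c$, slot $F_j$ costs $-nYg[F_j]/(2G)$ in expectation, and the other rounds cost zero. Moreover, $\mathbb E[Y\mid u,i,j]=g[F_i]$ and

$$\mathbb E\big[g[F_i]\,g[F_j]\mid u\big]=\frac{n^2g[I_u]^2-\sum_{l}g[F_l]^2}{n(n-1)}\ge g[I_u]^2-\frac1{n-1}.$$

The expected excess loss is thus at most $1-\frac{nV}{2G}+\frac{n}{2G(n-1)}\le2-\frac{nV}{2G}$. ∎

We call a strategy a *measurement* if it makes $O(1)$ switches, its action has the same marginal law on $\mathcal N_{ab}$ in every round and for all outcome sequences, and it outputs a number $Y$ with $|Y|\le C$ and $\mathbb E[Y]=\bar g$.

**Lemma A.3** (Two witnesses). *If $\kappa_{ab}=2$, there is a measurement with $\mathbb E[Y^2]\le2V+C/\log^2w$.*

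*Proof.* Let $W=\{c,c'\}$ and index the segments modulo $n$. Draw $U$ uniformly from $\mathbb Z_n$. Play $c$ on segments $U,\dots,U+n/2-1$ and $c'$ on the others. This makes at most two switches, and the action in every round is uniform on $W$.

Let $h_n=\sum_{j=1}^{n/2-1}1/j\ge\ln(n/2)$ and $\zeta_j=1/(jh_n)$. Output

$$Y=\sum_{j=1}^{n/2-1}\zeta_j\big(y_c[I_{U+j}]+y_{c'}[I_{U-j}]\big).$$

All terms are observed. The weights sum to one, so $Y$ is bounded and unbiased. Substituting $y_{c'}=g-y_c$ gives

$$Y=\sum_j\zeta_j\,g[I_{U-j}]+\sum_j\zeta_j\big(y_c[I_{U+j}]-y_c[I_{U-j}]\big).$$

By Jensen's inequality, the first sum has second moment at most $V$. The second sum is a cyclic convolution evaluated at $U$. Its Fourier multiplier at frequency $\phi$ has modulus $\frac2{h_n}\big|\sum_j\sin(j\phi)/j\big|$.

We claim that $|\sum_j\sin(j\phi)/j|\le\pi+1$. By symmetry, it suffices to take $\phi\in(0,\pi]$. The terms with $j\le\pi/\phi$ contribute at most $\pi$. Sums of $\sin(j\phi)$ over consecutive integers are bounded by $1/\sin(\phi/2)\le\pi/\phi$, so by Abel summation the other terms contribute at most one.

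By Parseval's identity, the second sum has second moment at most $81G^2/h_n^2$. Hence $\mathbb E[Y^2]\le2V+162G^2/h_n^2$. ∎

**Lemma A.4** (Finitely many witnesses). *If $\kappa_{ab}<\infty$, there is a measurement with $\mathbb E[Y^2]\le2V+C/\log w$.*

*Proof.* List the witnesses as $c_1,\dots,c_m$, with components $y_1,\dots,y_m$. By appending copies of $a$ with zero components, assume that $m\ge2$ is a power of two. Let $L=\lfloor\log_mn\rfloor\ge1$. For $0\le j\le L$, the *level-$j$ partition* splits the window into $m^j$ equal intervals, each a union of segments.

Draw $j$ uniformly from $\{0,\dots,L-1\}$, and then a uniform level-$j$ interval $I$. Assign the list entries to the $m$ children of $I$ by a uniform bijection, and play $c_i$ on its child $F_i$. Outside $I$, play a single uniform entry of the list. This makes at most $m+1$ switches, and the action in every round is a uniform entry. Output

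$$Y=\sum_iy_i[F_i]=g[I]+\sum_i\big(y_i[F_i]-y_i[I]\big).$$

Given $j$, each $F_i$ is a uniform interval of level $j+1$. Thus $Y$ is unbiased, and it is bounded. Jensen's inequality gives $\mathbb E\big[g[I]^2\big]\le V$.

The averages of $y_i$ over the nested intervals containing a uniform round form a martingale bounded by $G$. The second moments of its $L$ increments sum to at most $G^2$. Since $j$ is uniform, $\mathbb E\big[(y_i[F_i]-y_i[I])^2\big]\le G^2/L$. Therefore $\mathbb E[Y^2]\le2V+2m^2G^2/L$. ∎

**Proof of Theorem 4.1.** A probe remains a probe when $C_0$ increases or $\nu$ decreases. Also, $\psi_{\kappa_{ab}}\ge\psi_\kappa/3$ on powers of two. It therefore suffices to obtain precision $\psi_{\kappa_{ab}}(w)/C$ for each pair.

First consider the strategy that plays $a$, except in one uniform round $s$, where it plays a uniform $c\in W$. With output $D=|W|y_c(x_s)$ and $\alpha=1$, it is a $(1+G^2,1)$-probe. This settles the case $\kappa_{ab}=\infty$, and any bounded range of $w$ in the other cases. Lemma A.1 settles $\kappa_{ab}=1$.

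For $2\le\kappa_{ab}<\infty$ and large $w$, toss a fair coin. On heads, run the measurement of Lemma A.3 (if $\kappa_{ab}=2$) or Lemma A.4 (otherwise) and output $D=2Y$. On tails, run the strategy of Lemma A.2 and output $D=0$. Then (1) holds, and

$$\mathbb E[D^2]\le4V+C/\psi_{\kappa_{ab}}(w).$$

The expected loss exceeds the average of the two baselines by at most $1-nV/(4G)$. Since $n>w^{1/3}/2$ and $\psi_{\kappa_{ab}}$ is polylogarithmic, there is a constant $C'$ such that $\nu=\psi_{\kappa_{ab}}(w)/C'$ always satisfies $4\nu\le n/(4G)$. The terms in $V$ then have a nonpositive sum, and (2) follows. ∎

### A.3 Proofs of Section 5

**Proof of Theorem 5.1.** Write $\psi=\psi_\kappa$. The sequence $(1+j)^2/2^j$ starts with $1,2,9/4$ and then decreases. Using this for $\kappa=2$, and monotonicity of $\psi(2^j)/2^j$ in the other cases, we get, for all powers of two $w\le B$,

$$\frac{\psi(B)}B\le\frac{3\psi(w)}w,\qquad\text{and in particular}\qquad\frac{\psi(B)}B\le3.\tag{5}$$

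Let $\mu_n$ be the empirical distribution of the outcomes in block $n$, which is deterministic. For a distribution $p$ on actions, write $\ell_p=\sum_ap(a)\ell_a$.

*Step 1: loss within a block.* Condition on the past and on $e_n=(a,b)$. Each round lies in the chosen window with probability $w_n/B$. If $Bf_n(a,b)\ge1$, the definition of $p_n'$ gives

$$\frac{w_n}B\big(\alpha\ell_a+(1-\alpha)\ell_b\big)+\Big(1-\frac{w_n}B\Big)\ell_{p_n'}=\ell_{p_n}.$$

Otherwise $w_n=1$, and the two sides differ by at most $1/B$ in each entry. Averaging (2) over the window and removing the conditioning, we obtain

$$\mathbb E\sum_{t\in\text{block }n}\ell_{A_t}(x_t)\le B\,\mathbb E\langle\ell_{p_n},\mu_n\rangle-\frac{\mathbb E[\psi(w_n)D_n^2]}{C_0}+C_0+1.\tag{6}$$

Each block has at most $C_0+3$ switches: those of the probe, two at the ends of the window, and one at the start of the block.

*Step 2: regret against neighbors.* By (1), for every $(a,b)\in\mathcal E$,

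$$\mathbb E[\hat r_n(a,b)\mid\text{past}]=p_n(a)\langle\ell_a-\ell_b,\mu_n\rangle.$$

Stationarity says that the flow $f_n$ is conserved at each action, so $\sum_{(a,b)}f_n(a,b)(\ell_a-\ell_b)=0$. Hence $\mathbb E\langle\lambda_n,\hat r_n\rangle=0$. Since $Bf_n(e_n)<2w_n$, we also have

$$\langle\lambda_n,\hat r_n^2\rangle\le|\mathcal E|^2f_n(e_n)D_n^2\le2|\mathcal E|^2w_nD_n^2/B.$$

By (5), $\eta|\hat r_n(e)|\le\eta|\mathcal E|C_0\le1$. The inequality $\exp(z)\le1+z+z^2$ for $|z|\le1$ then gives, for every $e\in\mathcal E$,

$$\eta\sum_n\hat r_n(e)-\ln|\mathcal E|\le\sum_n\ln\big\langle\lambda_n,\exp(\eta\hat r_n)\big\rangle\le\eta\sum_n\langle\lambda_n,\hat r_n\rangle+\eta^2\sum_n\langle\lambda_n,\hat r_n^2\rangle.$$

Taking expectations, for every $(a,b)\in\mathcal E$,

$$B\,\mathbb E\sum_np_n(a)\langle\ell_a-\ell_b,\mu_n\rangle\le\frac{B\ln|\mathcal E|}\eta+2\eta|\mathcal E|^2\sum_n\mathbb E[w_nD_n^2].\tag{7}$$

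*Step 3: regret against the best action $a^*$.* The right side of (7) is nonnegative and does not depend on $(a,b)$. By Lemma 3.1(ii), $B\,\mathbb E\sum_n\langle\ell_{p_n}-\ell_{a^*},\mu_n\rangle$ is at most $H$ times that quantity. We now use (6), add the switches, and add at most $B$ for the final rounds:

$$R_T\le\frac{HB\ln|\mathcal E|}\eta+\sum_n\mathbb E\Big[\Big(2\eta H|\mathcal E|^2w_n-\frac{\psi(w_n)}{C_0}\Big)D_n^2\Big]+(2C_0+4)\frac TB+B.$$

The choice of $\eta$ and (5) make every term of the sum nonpositive. The first term is $O(B^2/\psi(B))$, and $B\le3B^2/\psi(B)$. ∎

### A.4 Proofs of Section 6

Fix $(a,b)\in\mathcal E$ with $\kappa_{ab}=\kappa\ge2$, and write $g=\ell_a-\ell_b$ and $\mathcal N=\mathcal N_{ab}$. Set $r=2$ if $\kappa=2$, and $r=1$ if $\kappa\ge3$. We must show that $R_T^*=\Omega\big((T^2/\log^rT)^{1/3}\big)$. Note that $d\ge2$, because $g$ has entries of both signs.

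**Invisible Directions**  For $c\in\mathcal N$ we have $g\notin\mathcal U_c$, so there is $v_c\perp\mathcal U_c$ with $\langle g,v_c\rangle=1$. Put $v=v_a$. For all $c,c'\in\mathcal N$, possibly equal, define $v_{cc'}$ as follows.

- If $r=1$, choose $v_{cc'}\perp\mathcal U_c+\mathcal U_{c'}$ with $\langle g,v_{cc'}\rangle=1$. This is possible because $\kappa_{ab}\ge3$.
- If $r=2$, put $v_{cc'}=v$.

The difference of any two of these vectors lies in $\mathcal T=\{u:\langle\mathbf 1,u\rangle=\langle g,u\rangle=0\}$.

Take $q_0$ from Lemma 3.1(i). Fix $\rho,\gamma\in(0,1]$ small enough that every element $q$ of

$$\mathcal Q=\{q_0+\rho(u+sv):u\in\mathcal T,\ |u|\le1,\ |s|\le1\}$$

has entries at least $\gamma$ and satisfies $\langle\ell_c-\ell_{a'},q\rangle\ge\gamma$ for all $c\notin\mathcal N$ and $a'\in\{a,b\}$. The elements of $\mathcal Q$ are probability vectors. Let $\Phi_c[q]$ be the law of $\Phi_c(x)$ when $x\sim q$. Bounding KL by the $\chi^2$ divergence gives, for $q,q'\in\mathcal Q$ and any action $c$,

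$$\mathrm{KL}\big(\Phi_c[q]\,\|\,\Phi_c[q']\big)\le C\,\mathrm{dist}\big(q-q',\mathcal U_c^\perp\big)^2.\tag{8}$$

**Rotations**  Let $\mathbb S$ be the unit sphere of $\mathbb R\times\mathbb R^d$, with points $z=(z^0,z^1)$ and pole $o=(1,0)$. Let $\Pi z$ be the orthogonal projection of $z^1$ onto $\mathcal T$. For $u\in\mathcal T$, define a skew-symmetric map and a rotation by

$$K_uz=\big(-\langle u,z^1\rangle,\ z^0u\big),\qquad \mathsf R_\theta(u)=\exp(\theta K_u).$$

The map $u\mapsto K_u$ is linear, and the range of $K_u$ lies in the span of $o$ and $(0,u)$. Hence, for $z\in\mathbb S$, $|\theta|\le1$ and the finitely many $u$ used below,

$$\Pi\mathsf R_\theta(u)z-\Pi z\in\mathbb Ru,\qquad\Pi\mathsf R_\theta(u)z-\Pi z=\theta z^0u+O(\theta^2).\tag{9}$$

**The Walk**  Assume for now that $T=2^J$ with $J\ge1$, and put $\omega=8d(J+1)$. For $y\in\mathbb S$, let $k(y,z)\propto\exp(\omega\langle y,z\rangle)$ be the von Mises–Fisher density in $z$, with respect to the uniform measure on $\mathbb S$. It is invariant under rotating both arguments.

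Its mean is $my$ for some $m\le1$. If $Z\sim k(y,\cdot)$, then $1-\langle y,Z\rangle$ has density proportional to $e^{-\omega s}s^{d/2-1}(2-s)^{d/2-1}$ on $[0,2]$. This is a Gamma density times a nonincreasing function, so $1-m\le d/(2\omega)$. Consequently,

$$m^{J+1}\ge\frac{15}{16},\qquad\mathrm{KL}\big(k(y,\cdot)\,\|\,k(y',\cdot)\big)=\omega m\langle y,y-y'\rangle\le\frac\omega2|y-y'|^2.\tag{10}$$

Consider the binary tree of dyadic intervals of $[T]$, and write $\hat I$ for the parent of $I$. The root has a virtual parent, at which $X=o$. From the top down, draw $X_I\sim k(X_{\hat I},\cdot)$, independently given the parents. Write $X_t$ for the value at leaf $\{t\}$. By (10), $\mathbb E[X_t^0]\ge15/16$.

In *environment* $\theta\in\{-\varepsilon,\varepsilon\}$, where $0<\varepsilon\le1$, the outcomes are independent given the walk, with

$$x_t\sim q_t=q_0+\rho\big(\Pi X_t+\theta X_t^0v\big)\in\mathcal Q.$$

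This adversary is oblivious, and $\langle g,q_t\rangle=\rho\theta X_t^0$. Let $P_\theta$ be the law of the transcript $\tau=(A_t,\sigma_t)_{t\le T}$ of actions and signals.

**Lemma A.5** (Indistinguishability). *Let $M\ge1$. Suppose that the learner always makes at most $M+1$ switches and plays outside $\mathcal N$ at most $M$ times. Then*

$$\mathrm{TV}(P_\varepsilon,P_{-\varepsilon})\le C\Big(\sqrt{\varepsilon^2MJ^r}+\sqrt{\varepsilon^4TJ}\Big).$$

*Proof.* Let $\pi(\tau)$ be the probability that the learner produces the actions of $\tau$ when given its signals. Then

$$P_\theta(\tau)=\pi(\tau)\int\prod_Ik(X_{\hat I},X_I)\prod_t\Phi_{A_t}[q_t](\sigma_t)\,dX.$$

Define the *label* $c_t$ to be $A_t$ if $A_t\in\mathcal N$, and $a$ otherwise. When $\pi(\tau)>0$, the labels change at most $M+1$ times. Let $\mathrm{first}(I)$ and $\mathrm{last}(I)$ be the labels at the two ends of $I$. For the virtual parent, set $\mathrm{first}=a$.

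*Step 1: rotating the walk.* For fixed $\tau$, substitute $Y_I=\mathsf R_\theta(v-v_{\mathrm{first}(I)})X_I$. This preserves the integration measure and leaves the virtual parent at $o$. The factor of $I$ becomes $k(\Gamma_I^\theta Y_{\hat I},Y_I)$, where

$$\Gamma_I^\theta=\mathsf R_\theta(v-v_{c'})\,\mathsf R_\theta(v-v_c)^{-1},\qquad c=\mathrm{first}(\hat I),\quad c'=\mathrm{first}(I).$$

The resulting expression is the joint density of a sequential experiment. In round $t$, the learner chooses $A_t$. The variables $Y_I$ of the intervals starting at $t$ are then drawn from the top down, and finally the signal is drawn. This is well defined because $\Gamma_I^\theta$ depends only on actions up to the first round of $I$.

*Step 2: removing second-order terms.* For $\theta\in\{-\varepsilon,0,\varepsilon\}$, define a second sequential experiment by making two changes. Replace $q_t$ with $\tilde q_t=q_0+\rho\Pi Y_t$, and replace $\Gamma_I^\theta$ with

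$$\tilde\Gamma_I^\theta=\mathsf R_\theta(v_{cc'}-v_{c'})\,\mathsf R_\theta(v_{cc'}-v_c)^{-1}.$$

Its transcript law $\tilde P_\theta$ is a probability distribution.

Both $\Gamma_I^\theta$ and $\tilde\Gamma_I^\theta$ equal $\mathrm{Id}+\theta K_{v_c-v_{c'}}+O(\theta^2)$. By (10), each of the fewer than $2T$ intervals contributes $O(\omega\varepsilon^4)$ to the relative entropy between the two experiments. By (9), at the same value of $Y_t$,

$$q_t-\tilde q_t=\rho\theta X_t^0v_{c_t}+O(\theta^2).$$

By (8), the signal contributes $O(\varepsilon^4)$ if $A_t\in\mathcal N$, because then $v_{c_t}\perp\mathcal U_{A_t}$. Otherwise it contributes $O(\varepsilon^2)$. The chain rule and data processing give

$$\mathrm{KL}(P_\theta\,\|\,\tilde P_\theta)\le C(\varepsilon^4TJ+\varepsilon^2M),\qquad\theta=\pm\varepsilon.\tag{11}$$

*Step 3: confining $\theta$ to few factors.* Fix $\tau$ with $\pi(\tau)>0$. We claim that, for $\theta\in\{-\varepsilon,0,\varepsilon\}$,

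$$\tilde P_\theta(\tau)=\pi(\tau)\int\prod_Ik(G_I^\theta Z_{\hat I},Z_I)\prod_t\Phi_{A_t}[q_0+\rho\Pi Z_t](\sigma_t)\,dZ.\tag{12}$$

Here each $G_I^\theta$ is a product of at most four rotations $\mathsf R_\theta(u)$, with vectors $u$ that do not depend on $\theta$. Moreover, $G_I^\theta=\mathrm{Id}$ for all $\theta$, except on at most $6MJ^{r-1}$ *exceptional* intervals.

Suppose first that $r=2$. Take $Z=Y$ and $G_I^\theta=\tilde\Gamma_I^\theta$. A nonroot interval can be exceptional only if $\mathrm{first}(I)\ne\mathrm{first}(\hat I)$. It is then the right child of an interval containing a label change. Each change lies in at most $J$ intervals, so there are at most $1+(M+1)J\le6MJ$ exceptions.

Now suppose that $r=1$. From the top down, set

$$u_I=\begin{cases}v_{\mathrm{first}(I),\mathrm{last}(I)}&\text{if }I\text{ is the root or contains a label change},\\u_{\hat I}&\text{otherwise}.\end{cases}$$

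A child shares an endpoint with its parent. By induction, $u_I$ is therefore orthogonal to both $\mathcal U_{\mathrm{first}(I)}$ and $\mathcal U_{\mathrm{last}(I)}$.

Substitute $Y_I=Q_IZ_I$, where $Q_I=\mathsf R_\theta(u_I-v_{\mathrm{first}(I)})$. At the virtual parent, and at leaves with $A_t\notin\mathcal N$, use $Q_I=\mathrm{Id}$ instead. This substitution may depend on the whole transcript, since it is made in the integral for one fixed $\tau$.

At a leaf with $A_t\in\mathcal N$, the vector $u_{\{t\}}-v_{A_t}$ is orthogonal to $\mathcal U_{A_t}$. By the first part of (9), the signal factors are exactly those of (12). The transition factors have $G_I^\theta=Q_I^{-1}\tilde\Gamma_I^\theta Q_{\hat I}$. If $I$ is neither the root nor a leaf played outside $\mathcal N$, this product is the identity whenever

$$u_I=u_{\hat I}\quad\text{and}\quad\big(c=c'\ \text{ or }\ u_{\hat I}=v_{cc'}\big).\tag{13}$$

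The label changes inside an interval $I$ fall into three groups: those in its left child, the one between its children, and those in its right child. Call $I$ *branching* if at least two groups are nonempty. If $I$ is not branching, both its children satisfy (13), as the following cases show. Recall that a left child always has $c=c'$.

- If $I$ has no change, both children inherit $u_I$, and both have $c=c'$.
- If all changes are in the left child, that child has the same end labels as $I$, and hence the same vector. The right child inherits $u_I$ and has $(c,c')=(\mathrm{first}(I),\mathrm{last}(I))$.
- If the only change is between the children, both inherit $u_I$. The right child again has $(c,c')=(\mathrm{first}(I),\mathrm{last}(I))$.
- If all changes are in the right child, that child has the same end labels and vector as $I$, and it has $c=c'$. The left child inherits $u_I$.

By induction on the height, an interval with $s\ge1$ changes contains at most $s-1$ branching intervals, itself included. Counting the children of branching intervals, the root, and the leaves played outside $\mathcal N$, there are at most $2M+1+M\le6M$ exceptions. This proves the claim.

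*Step 4: comparing three environments.* In $G_I^\varepsilon+G_I^{-\varepsilon}$, the terms linear in $\varepsilon$ cancel, so $\|G_I^\varepsilon+G_I^{-\varepsilon}-2\,\mathrm{Id}\|\le C\varepsilon^2$. The form of $k$ gives, for all $y,z\in\mathbb S$,

$$\sqrt{k(G_I^\varepsilon y,z)\,k(G_I^{-\varepsilon}y,z)}\ \ge\ e^{-C\omega\varepsilon^2}k(y,z).$$

Only exceptional intervals incur this loss, and $G_I^0=\mathrm{Id}$ for every $I$. Applying the Cauchy–Schwarz inequality to (12), we obtain

$$\sqrt{\tilde P_\varepsilon(\tau)\tilde P_{-\varepsilon}(\tau)}\ \ge\ e^{-C\varepsilon^2MJ^r}\tilde P_0(\tau).$$

Sum over $\tau$, using that $\tilde P_0$ has total mass one. The standard bound $\mathrm{TV}(P,P')^2\le1-\big(\sum_\tau\sqrt{P(\tau)P'(\tau)}\big)^2$ yields

$$\mathrm{TV}(\tilde P_\varepsilon,\tilde P_{-\varepsilon})\le C\sqrt{\varepsilon^2MJ^r}.$$

Combining this with (11), Pinsker's inequality and the triangle inequality proves the lemma. ∎

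**Proof of Theorem 6.1.** Let $T=2^J$ be large. For a small constant $\delta\in(0,1]$ chosen below, set

$$\varepsilon=\delta\,(TJ^r)^{-1/3},\qquad M=\lceil2\rho\varepsilon T/\gamma\rceil.$$

Draw $\theta$ uniformly from $\{-\varepsilon,\varepsilon\}$. We compare an arbitrary learner with $a^*=b$ if $\theta>0$, and with $a^*=a$ if $\theta<0$. Using this comparator can only decrease the regret.

Take $\alpha_c$ from Lemma 3.1(i), and put $\alpha_c=1$ for $c\notin\mathcal N$. Define $\xi_t=\alpha_{A_t}$ if $\theta>0$ and $\xi_t=1-\alpha_{A_t}$ if $\theta<0$. If $A_t\in\mathcal N$, then

$$\langle\ell_{A_t}-\ell_{a^*},q_t\rangle=\rho\varepsilon\xi_tX_t^0\ge\rho\varepsilon\big(\xi_t-(1-X_t^0)\big).$$

If $A_t\notin\mathcal N$, the left side is at least $\gamma\ge\gamma/2+\rho\varepsilon$ for large $T$.

Let $N$ be the number of switches plus the number of plays outside $\mathcal N$. Given $\theta$, the walk, the past and $A_t$, the outcome $x_t$ has law $q_t$. Averaging over the environment therefore gives

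$$\mathbb E[R_T]\ge\rho\varepsilon\Big(\mathbb E\sum_t\xi_t-\frac T{16}\Big)+\frac\gamma2\,\mathbb E[N].\tag{14}$$

Define a truncated learner that copies the original one until the next action would raise the count $N$ above $M$, and plays $a$ from then on. It satisfies the hypothesis of Lemma A.5. For large $T$, both $\varepsilon^2MJ^r$ and $\varepsilon^4TJ$ are at most $C\delta^3$. We can thus fix $\delta$ so that its two transcript laws are at total variation distance at most $1/2$. Its actions $A_t'$ and weights $\xi_t'$ then satisfy

$$\mathbb E[\xi_t']=\frac12\Big(1+\mathbb E_{\varepsilon}[\alpha_{A_t'}]-\mathbb E_{-\varepsilon}[\alpha_{A_t'}]\Big)\ge\frac14.$$

The two learners agree unless $N>M$. By Markov's inequality, $\mathbb E\sum_t\xi_t\ge T/4-T\,\mathbb E[N]/M$. Substituting in (14) and using $\rho\varepsilon T/M\le\gamma/2$, we obtain

$$\mathbb E[R_T]\ge\frac3{16}\rho\varepsilon T=\frac{3\rho\delta}{16}\Big(\frac{T^2}{J^r}\Big)^{1/3}.$$

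For general $T$, use this construction in the first $2^{\lfloor\log_2T\rfloor}>T/2$ rounds, and draw the remaining outcomes independently from $q_0$. Both $a$ and $b$ are optimal under $q_0$, so those rounds add nonnegative expected regret against $a^*$. Finally, some fixed outcome sequence has regret at least the average. ∎
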